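\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\title{Uniqueness and Multiplicity of Closed-Loop Equilibria\\
for Environmental Assets: a Threshold on Depletion Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
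\maketitle

\begin{abstract}
This paper studies the $N$-player game of environmental assets of Augeraud, Ghilli, Gozzi and Leocata, who found a closed-loop Nash equilibrium with constant depletion rates and left its uniqueness open. We assume positive idiosyncratic volatilities and consider bounded strategies that may depend on the whole history of the assets.

We first give an explicit condition under which no other equilibrium has depletion rates below a level $A$. It allows heterogeneous players and common noise, and for parameters in a compact set it holds up to $A$ of order $\sqrt{\ln N}$. For identical players we then show that the condition is asymptotically sharp: the level at which other equilibria appear is equivalent to $\lambda_c\sqrt{\ln N}$, with $\lambda_c$ in closed form. For each $\lambda>\lambda_c$ and large $N$, rates below $\lambda\sqrt{\ln N}$ support both an equilibrium that raises every player's welfare by a fixed amount and one whose welfare loss diverges with $N$. These equilibria use history-dependent strategies. In Markov strategies, we find a continuum of smooth equilibria when two identical players have small idiosyncratic volatility.
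\end{abstract}

\tableofcontents

\section{Introduction}

A model of decentralized environmental management can guide policy only if it says which equilibrium will be played. This is delicate when the horizon is infinite and the local authorities observe each other's assets, since each of them may then react to what happens elsewhere.

Augeraud, Ghilli, Gozzi and Leocata \cite{AGGL} consider $N$ locations, each depleting its own stochastic asset. The authority in location $i$ discounts at rate $\rho$ and values consumption, the local asset (with weight $\theta_i$) and a global index of the assets (with weight $\eta_i$). Their main result \cite[Theorem 3.5]{AGGL} is that the constant depletion rates
\begin{equation}\label{eq:star}
\alpha_i^*=\frac{\rho}{1+\theta_i+\eta_i/N},\qquad i=1,\dots,N,
\end{equation}
form a closed-loop Nash equilibrium. They leave uniqueness open, and they support \eqref{eq:star} by its convergence to the unique equilibrium of the associated Mean Field Game (MFG). The goal of the present paper is to find out when \eqref{eq:star} is the only equilibrium of the finite game. We review the related literature first and then describe the results.

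\medskip

On a finite horizon, the convergence of closed-loop equilibria to MFG equilibria has been proved through the master equation \cite{CDLL}, by compactness \cite{Lacker}, and through backward stochastic differential equations \cite{PT}. Discounted MFGs on an infinite horizon are studied in \cite{CTZ}. With ergodic costs, Cardaliaguet and Rainer \cite{CR} showed that approximate equilibria with memory can have limit payoffs other than the MFG payoff, while Tangpi and Zhang \cite{TZ} recently proved convergence results for open-loop equilibria.

A second strand concerns repeated games with many players and noisy monitoring. Only few players can have a sizeable influence on an aggregate, and this forces approximately myopic play \cite{FLP,AS}. The closest work in this direction is that of Sugaya and Wolitzky \cite{SW}, who relate the possibility of cooperation to group size, discounting and monitoring precision. Their negative results bound the distance from myopic play, whereas our question is whether this distance is exactly zero for a finite $N$. For a fixed number of players, non-myopic equilibria are built from self-generating sets \cite{APS,FLM}, a method brought to continuous time by Sannikov \cite{San} and by Bernard and Frei \cite{BF}. Finally, multiple nonlinear Markov equilibria are well known in deterministic games with one state variable \cite{TM,DL,JW}.

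\medskip

We assume that all idiosyncratic volatilities $\mu_i$ are positive, and we allow all bounded history-dependent strategies. Let $A_N$ be the infimum of the levels $A$ such that some equilibrium other than \eqref{eq:star} has all its rates bounded by $A$. We obtain the following results.
\begin{enumerate}
\item For heterogeneous players, with or without common noise, an explicit inequality excludes all other equilibria bounded by $A$ (Theorem \ref{thm:unique}). For parameters in a compact set it gives a lower bound on $A_N$ of order $\sqrt{\ln N}$.
\item For identical players this lower bound has the exact constant (Theorem \ref{thm:sharp}):
\begin{equation}\label{eq:lc}
\lim_{N\to\infty}\frac{A_N}{\sqrt{\ln N}}=\lambda_c:=
\begin{cases}
\dfrac{\mu\sqrt\rho\,(1+\theta)}{\sqrt{\eta\,(2+2\theta-\eta)}}&\text{if }\eta<1+\theta,\\[3mm]
\mu\sqrt\rho&\text{if }\eta\ge1+\theta.
\end{cases}
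\end{equation}
For $\lambda>\lambda_c$ and large $N$, there are exact equilibria bounded by $\lambda\sqrt{\ln N}$ that are better than \eqref{eq:star} for every player, and others that are worse. Neither gap vanishes as $N\to\infty$.
\item The level $A_N$ is finite for every $N\ge2$ (Proposition \ref{prop:finite}). If two players are identical and their volatility is below an explicit bound, there is even a continuum of smooth stationary Markov equilibria (Theorem \ref{thm:markov}).
\end{enumerate}
The uniqueness theorem covers in particular bounded Markov feedbacks, which is the form of strategy used in \cite{AGGL}. The equilibria that prove sharpness use memory, and we do not claim that \eqref{eq:lc} is sharp within the Markov class.

The uniqueness proof starts from a bound on individual influence in the spirit of \cite{FLP,AS}. We turn it into a contraction by means of an exponential test function, a device familiar from quadratic backward equations \cite{Kob}. The sharpness proof uses self-generation. Its new element is a self-generating set that works when the dimension $N$ is exponentially large in $A^2$, up to the optimal exponent.

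\medskip

Section \ref{sec:model} presents the game and two lemmas. Section \ref{sec:unique} contains the uniqueness theorem and Section \ref{sec:sharp} its sharpness. Section \ref{sec:markov} deals with Markov equilibria, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{The model: a game among $N$ locations}\label{sec:model}

Let $N\ge2$. As in \cite{AGGL}, the asset $Q_i$ of location $i$ is depleted at rate $\alpha_i\ge0$ and evolves as
\[
dQ_i=Q_i\big[(\gamma_i-\alpha_i)\,dt+\mu_i\,dW^i+\nu_i\,dB\big],\qquad Q_i(0)=Q_0^i>0,
\]
where $B,W^1,\dots,W^N$ are independent Brownian motions. Player $i$ maximizes
\begin{equation}\label{eq:J}
J_i(\alpha)=\E\int_0^\infty e^{-\rho t}\ln\big(\alpha_iQ_i^{1+\theta_i}\widetilde Q^{\eta_i}\big)\,dt,
\qquad \widetilde Q=\Big(\prod_{j=1}^NQ_j\Big)^{1/N}.
\end{equation}
Throughout, $\rho,\gamma_i,\theta_i,\eta_i,\mu_i>0$ and $\nu_i\ge0$. The degenerate case $\mu_i=0$, allowed in \cite{AGGL}, is excluded. We put
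\[
X_i=\ln Q_i,\qquad b_i=\gamma_i-\tfrac12(\mu_i^2+\nu_i^2),\qquad
\Sigma_{ij}=\mu_i^2\,1_{\{i=j\}}+\nu_i\nu_j .
\]
We write $e_1,\dots,e_N$ for the canonical basis of $\R^N$, $\one$ for the vector of ones, and $\one_S$ for the indicator vector of a set $S$ of players.

\subsection{Definition of equilibrium and technical lemmas}

Let $X$ be the canonical process on $\Omega=C(\R_+;\R^N)$ and $(\cF_t)$ its filtration.

\begin{definition}
A strategy is a bounded progressively measurable map $\alpha_i:\R_+\times\Omega\to[0,\infty)$. It is Markov if $\alpha_i(t)=\varphi^i(t,Q(t))$ for a measurable function $\varphi^i$.
\end{definition}

By Girsanov's theorem, each profile $\alpha$ determines a unique law $\PP^\alpha$ under which $X_i(0)=\ln Q_0^i$ and
\[
M^\alpha(t)=X(t)-X(0)-\int_0^t(b-\alpha(s))\,ds
\]
is a Brownian motion with covariance $\Sigma$. The expectation in \eqref{eq:J} is taken under $\PP^\alpha$. These laws are equivalent on each $\cF_T$, so an almost sure identity on $[0,T]$ holds under all of them. We identify strategies that agree $dt\otimes d\PP^\alpha$-a.e., and we use progressively measurable versions of all processes. Every $\PP^\alpha$-martingale is a constant plus a stochastic integral with respect to $M^\alpha$, because the representation property is preserved by locally equivalent changes of measure \cite[Chapter III]{JS}.

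\begin{definition}
A profile $\alpha$ is a (closed-loop) equilibrium if $J_i(\alpha)\ge J_i(\alpha_i',\alpha_{-i})$ for every $i$ and every strategy $\alpha_i'$. It is bounded by $A$ if $\alpha_j\le A$ for all $j$. We set
\[
A_N=\inf\{A>0:\ \text{some equilibrium $\alpha\ne\alpha^*$ is bounded by $A$}\}.
\]
\end{definition}

The level $A$ describes the equilibrium and is not a constraint of the game: deviations may exceed it.

The first lemma removes the state from the payoff. For a rate $x\ge 0$ and a vector of rates $a$, define
\[
\kappa_i=\frac{\eta_i}{1+\theta_i+\eta_i/N},\qquad
\ell_i(x)=x-\alpha_i^*-\alpha_i^*\ln\frac{x}{\alpha_i^*},\qquad
f_i(a)=\ell_i(a_i)+\frac{\kappa_i}{N}\sum_{j\ne i}(a_j-\alpha_j^*).
\]
The function $\ell_i$ is strictly convex and nonnegative, it vanishes only at $\alpha_i^*$, and $\ell_i'(x)=1-\alpha_i^*/x$.

\begin{lemma}\label{lem:loss}
For every profile $\alpha$,
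\[
J_i(\alpha)=J_i(\alpha^*)-\frac{\cC_i(\alpha)}{\alpha_i^*},\qquad\text{where}\quad
\cC_i(\alpha)=\E^\alpha\int_0^\infty e^{-\rho t}f_i(\alpha(t))\,dt\in(-\infty,+\infty].
\]
\end{lemma}
\begin{proof} See Appendix. \end{proof}

We call $\cC_i$ the loss of player $i$. The lemma shows at once that $\alpha^*$ is an equilibrium.

\begin{remark}
The same identity holds for bounded open-loop controls. There a deviation leaves the other controls unchanged, so $\alpha^*$ is the unique open-loop equilibrium. The different value $\rho/(1+\theta_i)$ in \cite[Proposition 4.2]{AGGL} comes from a Hamiltonian that omits the term $\frac{\eta_i}{N}\ln Q_i$ of \eqref{eq:J}.
\end{remark}

The second lemma describes equilibria through continuation losses, following the approach of \cite{San}. It involves the equation
\begin{equation}\label{eq:Y}
dY_i=\big(\rho Y_i-f_i(\alpha)\big)\,dt+\sum_{j=1}^NZ_{ij}\,dM_j^\alpha,\qquad Z_{ii}=\ell_i'(\alpha_i).
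\end{equation}

\begin{lemma}\label{lem:Y}
(a) Let $\alpha$ be an equilibrium bounded by $A$. For each $i$, the process
\[
Y_i(t)=\E^\alpha\Big[\int_t^\infty e^{-\rho(s-t)}f_i(\alpha(s))\,ds\,\Big|\,\cF_t\Big]
\]
is bounded, satisfies \eqref{eq:Y} for some $(Z_{ij})_j$, and obeys $Y_i\le\frac{\kappa_i}{N\rho}\sum_{j\ne i}(A-\alpha_j^*)$.

(b) Let $\alpha$ be a profile and let $Y_i$ be a bounded adapted process satisfying \eqref{eq:Y}. Then $\cC_i(\alpha)=Y_i(0)$, and $\alpha_i$ is a best reply to $\alpha_{-i}$.
\end{lemma}
\begin{proof} See Appendix. \end{proof}

\section{Uniqueness of the closed-loop equilibrium below a threshold}\label{sec:unique}

For $\kappa>0$ let $I(\kappa)=1-(1-\kappa)_+^2$. Thus $I(\kappa)=\kappa(2-\kappa)$ if $\kappa\le1$, and $I(\kappa)=1$ otherwise.

\begin{thm}\label{thm:unique}
Let $A>0$, $\delta\in(0,\frac12)$ and $m_i=\max\{\alpha_i^*,\mu_i\sqrt\rho\}$. Suppose that, for every $i$,
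\begin{equation}\label{eq:crit}
\Gamma_i:=\frac{3\kappa_i^2A^2}{\delta^2\rho\mu_i^2}\Big(1+\frac A{m_i}\Big)
\exp\Big(\frac{I(\kappa_i)A^2+2\kappa_im_iA}{(1-2\delta)\rho\mu_i^2}\Big)<N .
\end{equation}
Then every equilibrium bounded by $A$ equals $\alpha^*$. In particular, if $\rho$ and all the $\theta_i,\eta_i,\mu_i$ lie in a compact subset of $(0,\infty)$, then
\begin{equation}\label{eq:lower}
A_N\ge\min_i\ \mu_i\sqrt{\frac{\rho\ln N}{I(\kappa_i)}}-C,
\end{equation}
where $C$ depends only on that compact set.
\end{thm}
\begin{proof} See Appendix. \end{proof}

For parameters in a compact set and any fixed $A\ge\rho$, the game therefore has exactly one equilibrium bounded by $A$ once $N$ is large. No symmetry, regularity or Markov property of the equilibrium is assumed. Condition \eqref{eq:crit} does not involve the common noise, the regeneration rates or the initial assets. For fixed $N$ and $A$, it also holds when all the $\mu_i$ are large.

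\section{Other equilibria: sharpness of the threshold}\label{sec:sharp}

By Lemma \ref{lem:Y}(b), an equilibrium is obtained by solving \eqref{eq:Y} forward in time while keeping $Y$ bounded. The next lemma is a version of the self-generation argument of \cite{FLM,San,BF}.

\begin{lemma}\label{lem:K}
Let $O\subset\R^N$ be open, let $\Phi\in C^2(O)$ be such that $K=\{\Phi\le1\}$ is compact, and let $A\ge\max_i\alpha_i^*$. Suppose that for each $y$ with $\Phi(y)=1$ there are $a\in(0,A]^N$ and $Z\in\R^{N\times N}$ such that
\begin{enumerate}
\item[(i)] $Z_{jj}=\ell_j'(a_j)$ for all $j$;
\item[(ii)] $\nabla\Phi(y)\cdot Ze_j=0$ for all $j$, and $Ze_j=0$ if $\nabla\Phi(y)$ is a multiple of $e_j$;
\item[(iii)] $\nabla\Phi(y)\cdot(\rho y-f(a))+\frac12\operatorname{tr}\big(Z\Sigma Z^\top\nabla^2\Phi(y)\big)<0$.
\end{enumerate}
Then, from any time $t_0$ and any $\cF_{t_0}$-measurable $Y(t_0)\in K$, there are strategies on $[t_0,\infty)$ bounded by $A$ and a $K$-valued process $Y$ satisfying \eqref{eq:Y} for all $i$. In particular, each point of $K$ is the loss vector of an equilibrium bounded by $A$.
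\end{lemma}
\begin{proof} See Appendix. \end{proof}

Taking a ball for $K$, as in the folk theorems of \cite{FLM,BF}, shows that the bound on the rates can never be dropped from Theorem \ref{thm:unique}.

\begin{proposition}\label{prop:finite}
For every $N\ge2$ and all parameters as in Section \ref{sec:model}, $A_N<\infty$. For $A$ large, the payoff vectors of the equilibria bounded by $A$ contain a ball of $\R^N$.
\end{proposition}
\begin{proof} See Appendix. \end{proof}

Our main result identifies $A_N$ for large populations.

\begin{thm}\label{thm:sharp}
Let $\theta_i\equiv\theta$, $\eta_i\equiv\eta$, $\mu_i\equiv\mu$ and $\nu_i\equiv\nu$, with $\rho,\theta,\eta,\mu,\nu$ independent of $N$. Put $\kappa=\eta/(1+\theta)$. Then
\[
\lim_{N\to\infty}\frac{A_N}{\sqrt{\ln N}}=\lambda_c=\mu\sqrt{\frac{\rho}{I(\kappa)}} .
\]
More precisely, for each positive $\lambda\neq\lambda_c$ there is $c>0$ such that the following holds for all large $N$.
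\begin{enumerate}
\item[(a)] If $\lambda<\lambda_c$, then $\alpha^*$ is the only equilibrium bounded by $\lambda\sqrt{\ln N}$.
\item[(b)] If $\lambda>\lambda_c$, there are equilibria $\alpha^-$ and $\alpha^+$ bounded by $\lambda\sqrt{\ln N}$ such that, for every $i$,
\[
J_i(\alpha^-)\le J_i(\alpha^*)-c\sqrt{\ln N},\qquad J_i(\alpha^+)\ge J_i(\alpha^*)+c .
\]
\end{enumerate}
\end{thm}
\begin{proof} See Appendix. \end{proof}

The constant has the following interpretation. A player who depletes at a high rate $A$ must face a continuation loss that reacts to her own asset. Most of the time her own future depletion can absorb this reaction. After a long run of unfavourable shocks it no longer can, and the rest of the population must react to her. Such a run has probability about $\exp(-I(\kappa)A^2/(\rho\mu^2))$. The population can react to only a few players at once, so this probability must be at most about $1/N$. The change of regime at $\eta=1+\theta$ comes from the option of reverting to $\alpha_i^*$, which limits the loss that a player will accept to $\kappa A/\rho$.

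When the $\gamma_i$ and $Q_0^i$ are also identical, $J_i(\alpha^*)$ converges to the welfare at the MFG rate $\rho/(1+\theta)$. By part (b), the welfare of $\alpha^\pm$ does not. Thus the failure of convergence found in \cite{CR} for ergodic costs occurs here at a fixed discount rate, for exact equilibria with slowly growing rates. Moreover, the gap between the planner's welfare and the welfare in the worst equilibrium diverges, although the gap at $\alpha^*$ stays bounded \cite[Section 5]{AGGL}. On the other hand, $\alpha^+$ shows that part of the externality can be corrected without a tax.

\section{On Markov equilibria for small idiosyncratic noise}\label{sec:markov}

Some condition such as \eqref{eq:crit} is needed even for smooth stationary feedbacks close to $\alpha^*$.

\begin{thm}\label{thm:markov}
Suppose that players $1$ and $2$ have the same parameters $\gamma,\theta,\eta,\mu,\nu$, and that
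\begin{equation}\label{eq:small}
\mu<\frac{\eta\sqrt\rho}{2N(1+\theta+\eta/N)^2}.
\end{equation}
Then, for every $\epsilon>0$, there is a continuum of Markov equilibria of the form
\[
\alpha_1=\varphi\big(\ln(Q_1/Q_2)\big),\qquad\alpha_2=\varphi\big(\ln(Q_2/Q_1)\big),\qquad\alpha_i=\alpha_i^*\quad(i\ge3),
\]
with $\varphi$ smooth, periodic, nonconstant and $\sup|\varphi-\alpha_1^*|<\epsilon$. They are equilibria for every initial state.
\end{thm}
\begin{proof} See Appendix. \end{proof}

In these equilibria two locations condition their policies on the ratio of their assets. The common noise cancels from this ratio, which is why $\nu$ does not appear in \eqref{eq:small}.

\section{Conclusion}\label{sec:conclusion}

With positive idiosyncratic volatilities and many locations, the constant equilibrium of \cite{AGGL} is the only closed-loop equilibrium with moderate depletion rates. For identical locations, other history-dependent equilibria appear at the level $(\lambda_c+o(1))\sqrt{\ln N}$, and beyond it equilibrium welfare need not approach the MFG welfare. Two questions remain open: the exact constant for heterogeneous populations, and the threshold within the Markov class, for which \eqref{eq:lower} is only a lower bound.

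\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}

When the profile $\alpha$ is clear, we write $\langle g\rangle=\E^\alpha\int_0^\infty e^{-\rho t}g(t)\,dt$.

\subsection*{Proof of Lemma \ref{lem:loss}}

By Fubini's theorem, $\langle X_j\rangle=X_j(0)/\rho+b_j/\rho^2-\langle\alpha_j\rangle/\rho$. The utility in \eqref{eq:J} equals
\[
\ln\alpha_i+\frac{\rho}{\alpha_i^*}\Big(X_i+\frac{\kappa_i}N\sum_{j\ne i}X_j\Big).
\]
Hence, up to a constant independent of $\alpha$, $\alpha_i^*J_i(\alpha)$ equals $\langle\alpha_i^*\ln\alpha_i-\alpha_i-\frac{\kappa_i}N\sum_{j\ne i}\alpha_j\rangle$. Subtracting the value at $\alpha^*$ gives the claim. \qed

\subsection*{Proof of Lemma \ref{lem:Y}}

Suppose that $Y_i$ satisfies the first equation in \eqref{eq:Y}. Let $\alpha'=(\alpha_i',\alpha_{-i})$, with $\ell_i(\alpha_i')$ a.s.\ locally integrable in time, and put
\[
U(t)=e^{-\rho t}Y_i(t)+\int_0^te^{-\rho s}f_i(\alpha')\,ds,\qquad
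\Delta=\ell_i(\alpha_i')-\ell_i(\alpha_i)-Z_{ii}(\alpha_i'-\alpha_i).
\]
Since $dM^\alpha=dM^{\alpha'}+(\alpha_i-\alpha_i')e_i\,dt$, we have
\begin{equation}\label{eq:U}
dU=e^{-\rho t}\Big(\Delta\,dt+\sum_jZ_{ij}\,dM_j^{\alpha'}\Big).
\end{equation}

(b) It suffices to consider deviations with finite loss. Convexity gives $\Delta\ge0$, so $U$ is a local submartingale under $\PP^{\alpha'}$. As $Y_i$ is bounded and $f_i$ is bounded below, localization with dominated and monotone convergence gives $\cC_i(\alpha')\ge Y_i(0)$. Equality holds for $\alpha'=\alpha$, since then $\Delta=0$.

(a) Let $\bar y=\frac{\kappa_i}{N\rho}\sum_{j\ne i}(A-\alpha_j^*)$. Playing $\alpha_i^*$ gives a loss of at most $\bar y$, so $\cC_i(\alpha)<\infty$ and $\alpha_i>0$ a.e. Martingale representation then gives the first equation in \eqref{eq:Y}, and $Y_i$ is bounded below.

Fix $t$, and let player $i$ switch to $\alpha_i^*$ forever at time $t$ on the event $E=\{Y_i(t)>\bar y\}$. The law is unchanged on $\cF_t$ and on the complement of $E$. Her loss therefore decreases by at least $e^{-\rho t}\E^\alpha[1_E(Y_i(t)-\bar y)]$. So $E$ is null, and $Y_i\le\bar y$ by continuity.

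Now fix $T$. On $[0,T]$, let $\alpha_i'$ minimize $x\mapsto\ell_i(x)-Z_{ii}x$ over $[\alpha_i/2,2\alpha_i]$. After $T$, let $\alpha_i'=\alpha_i$. Then $\Delta\le0$ on $[0,T]$, with equality only where $Z_{ii}=\ell_i'(\alpha_i)$. The laws $\PP^\alpha$ and $\PP^{\alpha'}$ have the same conditional law given $\cF_T$, so $\cC_i(\alpha')=\E^{\alpha'}U(T)$. By \eqref{eq:U}, $U-\int_0^\cdot e^{-\rho t}\Delta\,dt$ is a local martingale bounded below, hence a supermartingale. Thus
\[
\cC_i(\alpha)\le\cC_i(\alpha')\le\cC_i(\alpha)+\E^{\alpha'}\int_0^Te^{-\rho t}\Delta\,dt,
\]
and $\Delta=0$ a.e. \qed

\subsection*{Proof of Theorem \ref{thm:unique}}

Let $\alpha$ be an equilibrium bounded by $A$, and put $g_j=\alpha_j-\alpha_j^*$.

\medskip\noindent\emph{Step 1: the influence of a player on the others.}
The bounded processes $R_j(t)=\E^\alpha[\int_t^\infty e^{-\rho(s-t)}g_j\,ds\,|\,\cF_t]$ satisfy
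\[
dR_j=(\rho R_j-g_j)\,dt+\Theta_j\cdot dM^\alpha
\]
for some $\Theta_j=(\Theta_{jk})_k$. It\^o's formula for $e^{-\rho t}R_j^2$ gives
\[
\sum_k\mu_k^2\langle\Theta_{jk}^2\rangle\le\langle\Theta_j^\top\Sigma\Theta_j\rangle
\le\langle2R_jg_j-\rho R_j^2\rangle\le\langle g_j^2\rangle/\rho .
\]
The same inequality holds for the averages $\bar\Theta=\frac1N\sum_j\Theta_j$ and $\bar g=\frac1N\sum_jg_j$. Define
\[
\zeta_i=\frac{\kappa_i}N\sum_{j\ne i}\Theta_{ji}=\kappa_i\Big(\bar\Theta_i-\frac{\Theta_{ii}}N\Big).
\]
Since $N\ge2$, we get
\begin{equation}\label{eq:infl}
\sum_i\frac{\rho\mu_i^2}{\kappa_i^2}\langle\zeta_i^2\rangle
\le2\langle\bar g^2\rangle+\frac2{N^2}\sum_i\langle g_i^2\rangle\le\frac3N\sum_i\langle g_i^2\rangle .
\end{equation}

In Steps 2 and 3 we fix a player $i$ and drop the index from $\ell_i,\kappa_i,\mu_i,m_i,\zeta_i$.

\medskip\noindent\emph{Step 2: a test function.}
Let $\tilde\mu^2=(1-2\delta)\mu^2$. On $[0,\kappa A/\rho]$ define $\phi$ by
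\[
\phi(0)=0,\qquad\phi'(y)=\exp\Big(\int_0^yh\Big)-1,\qquad h(y)=\frac2{\tilde\mu^2}\big((A-\rho y)_++m\big).
\]
Then $\phi,\phi'\ge0$ and $\phi''=h(1+\phi')\ge h\phi'$. Convexity gives $y\phi'-\phi\ge0$. Since $h\ge\rho/m$, integrating $\phi''\ge(\rho/m)\phi'$ gives $m\phi'\ge\rho\phi$. Since $\int_0^{\kappa A/\rho}(A-\rho y)_+\,dy=I(\kappa)A^2/(2\rho)$, we also have
\begin{equation}\label{eq:ratio}
\frac{\max\phi''}{\min\phi''}\le\Big(1+\frac Am\Big)\exp\Big(\frac{I(\kappa)A^2+2\kappa mA}{\rho\tilde\mu^2}\Big).
\end{equation}
We claim that, for $x\in(0,A]$ and $z=\ell'(x)$,
\begin{equation}\label{eq:point}
\tfrac12\tilde\mu^2\phi''(y)z^2+\rho\big(y\phi'(y)-\phi(y)\big)\ge\phi'(y)\,\ell(x).
\end{equation}
The inequality $\ln r\ge1-1/r$, with $r=x/\alpha_i^*$, gives $\ell(x)\le xz^2$. If $|z|\le1$, the left side of \eqref{eq:point} is at least
\[
z^2\big[(A-\rho y+m)\phi'+\rho y\phi'-\rho\phi\big]\ge Az^2\phi'\ge\phi'\ell(x).
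\]
If $|z|>1$, then $x<\alpha_i^*\le m$, and the left side is at least $mz^2\phi'\ge\phi'\ell(x)$. This proves the claim.

\medskip\noindent\emph{Step 3: leaving $\alpha_i^*$ requires influence.}
Let
\[
L(t)=Y_i(t)-\frac\kappa N\sum_{j\ne i}R_j(t)=\E^\alpha\Big[\int_t^\infty e^{-\rho(s-t)}\ell(\alpha_i)\,ds\,\Big|\,\cF_t\Big].
\]
By Lemma \ref{lem:Y}(a) and $R_j\ge-\alpha_j^*/\rho$, we have $0\le L\le\kappa A/\rho$. The drift of $L$ is $\rho L-\ell(\alpha_i)$. Its coefficient of $dM_i^\alpha$ is $z-\zeta$, where $z=\ell'(\alpha_i)$. So its quadratic variation has density at least
\[
\mu^2(z-\zeta)^2\ge\tilde\mu^2z^2+\mu^2\big(\delta z^2-\zeta^2/\delta\big).
\]
By It\^o's formula and \eqref{eq:point}, the drift of $e^{-\rho t}\phi(L)$ is at least $\frac12e^{-\rho t}\mu^2\phi''(L)(\delta z^2-\zeta^2/\delta)$. We localize and let $t\to\infty$. As $\phi(L)$ is bounded and $\phi(L(0))\ge0$, we obtain
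\[
\delta^2\langle\phi''(L)z^2\rangle\le\langle\phi''(L)\zeta^2\rangle .
\]
Finally $g_i=\alpha_iz$, so $g_i^2\le A^2z^2$. Together with \eqref{eq:ratio}, this gives
\begin{equation}\label{eq:one}
\langle g_i^2\rangle\le\frac{\Gamma_i}3\,\frac{\rho\mu_i^2}{\kappa_i^2}\langle\zeta_i^2\rangle .
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
By \eqref{eq:infl} and \eqref{eq:one}, $\sum_i\langle g_i^2\rangle\le N^{-1}(\max_i\Gamma_i)\sum_i\langle g_i^2\rangle$. The sum is finite, so \eqref{eq:crit} forces $\alpha=\alpha^*$.

For parameters in a compact set, $\kappa_i$, $I(\kappa_i)$ and $m_i$ are bounded above and away from zero, uniformly in $N$. Choose $\delta=1/(4+A)$, so that $(1-2\delta)^{-1}\le1+4\delta$. Then, for all $A>0$,
\[
\ln\Gamma_i\le\frac{I(\kappa_i)A^2}{\rho\mu_i^2}+C'(1+A)\le\frac{I(\kappa_i)(A+C)^2}{\rho\mu_i^2},
\]
with $C',C$ depending only on the compact set. This proves \eqref{eq:lower}. \qed

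\subsection*{Proof of Lemma \ref{lem:K}}

To each $y\in K$ we attach a closed ball in $O$ centred at $y$, a constant vector $a$, and a Lipschitz matrix field $Z(\cdot)$ on the ball.

If $\Phi(y)<1$, take a ball inside $\{\Phi<1\}$, with $a=\alpha^*$ and $Z(\cdot)=0$. If $\Phi(y)=1$, take $a$ and $Z$ from the hypothesis, and keep the zero columns of $Z$ equal to zero. For a nonzero column $j$, condition (ii) provides $k\ne j$ with $\partial_k\Phi(y)\ne0$, and we set
\[
Z(y')e_j=Ze_j-\frac{\nabla\Phi(y')\cdot Ze_j}{\partial_k\Phi(y')}\,e_k .
\]
On a small enough ball, this field satisfies (i), (iii) and $\nabla\Phi^\top Z=0$.

Finitely many of the concentric open balls of half the radius cover $K$. At time $t_0$, select the first of them that contains $Y(t_0)$. Play the corresponding $a$, and solve the Lipschitz equation
\[
dY=(\rho Y-f(a))\,dt+Z(Y)\big(dX-(b-a)\,dt\big)
\]
until $Y$ reaches the boundary of the full ball. Then repeat from the current point. The solutions are strong, so $Y$ and the rates are nonanticipative functionals of $X$.

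In a ball of the first kind, $\Phi(Y)<1$. In a ball of the second kind, It\^o's formula shows that $\Phi(Y)$ is decreasing. So $Y$ stays in $K$. The switching times cannot accumulate at a finite time: the coefficients are bounded, so $Y$ would have a limit there, while each step moves $Y$ by at least a fixed distance. The process is thus defined on $[t_0,\infty)$ and satisfies \eqref{eq:Y}. The last claim follows from Lemma \ref{lem:Y}(b). \qed

\subsection*{Proof of Proposition \ref{prop:finite}}

We use the rates $a_j=\alpha_j^*+(A-\alpha_j^*)u_j$ with $u\in\{0,1\}^N$. As $A\to\infty$, $f(a)/A\to Vu$, where $V_{ii}=1$ and $V_{ij}=\kappa_i/N$ for $j\ne i$. The matrix $V$ is invertible. Indeed, $Vx=0$ means $(N-\kappa_i)x_i=-\kappa_i\sum_jx_j$ for all $i$. As $0<\kappa_i<N$, this forces $\sum_jx_j=0$ and then $x=0$.

Choose a closed ball with centre $z^0$ and radius $r$ inside the open set $V(0,1)^N$, so close to the origin that $0<z_i<\kappa_i(N-1)/N$ on it. Let $z$ be a boundary point with outer unit normal $n$. Take $u=0$ if $n$ is near some $-e_i$, and $u=\one-e_i$ if $n$ is near some $e_i$. Otherwise take $u$ maximizing $n\cdot Vu$. If these neighbourhoods are small, then $n\cdot(z-Vu)\le-c<0$ on the whole sphere. Set
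\[
Ze_j=\ell_j'(A)\,\frac{e_j-n_jn}{1-n_j^2}\quad\text{if }u_j=1,\qquad Ze_j=0\quad\text{if }u_j=0 .
\]
When $u_j=1$, $n$ stays away from $\pm e_j$, so $Z$ is bounded uniformly in $z$ and in large $A$. For $\Phi(y)=|\rho y/A-z^0|^2/r^2$, conditions (i) and (ii) of Lemma \ref{lem:K} hold at $y=Az/\rho$. The left side of (iii) is
\[
\frac{2\rho}r\,n\cdot\big(z-f(a)/A\big)+O(A^{-2}),
\]
which is negative for large $A$. Lemmas \ref{lem:K} and \ref{lem:loss} conclude the proof. \qed

\subsection*{Proof of Theorem \ref{thm:sharp}}

Write $\ell$, $\alpha^*$ and $\kappa_N$ for the common values of $\ell_i$, $\alpha_i^*$ and $\kappa_i$. Since $\kappa_N\to\kappa$, part (a) follows from \eqref{eq:lower}. The limit follows from (a) and (b). It remains to prove (b).

Fix $\lambda>\lambda_c$ and let $A=\lambda\sqrt{\ln N}$, with $N$ large. Positive constants $c,C$ may change from line to line. They do not depend on $N$ or on the point under consideration, and the terms $o(1)$ are uniform in that point.

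\medskip\noindent\emph{Step 1: change of variables.}
We use the rates $a_j=\alpha^*+(A-\alpha^*)u_j$ with $u\in\{0,1\}^N$. Put
\[
k=\frac{\kappa_N(A-\alpha^*)}{\ell(A)},\qquad(Vx)_i=x_i+\frac kN\sum_{j\ne i}x_j,\qquad
\varepsilon=\frac{\rho\mu^2\ell'(A)^2}{\ell(A)^2}.
\]
Then $f(a)=\ell(A)Vu$, and
\[
k\to\kappa,\qquad\varepsilon\ln N\to g:=\rho\mu^2/\lambda^2<I(\kappa).
\]
The matrix $V=(1-\frac kN)\mathrm{Id}+\frac kN\one\one^\top$ and its inverse are bounded operators for the maximum norm, uniformly in large $N$.

We write $y=\rho^{-1}\ell(A)VD$ and $Z=\ell'(A)V\Xi$, and we regard $\Phi$ as a function of $D$. Let $p=\nabla\Phi(D)$, let $\Xi_j$ be the columns of $\Xi$, and write $\nabla^2\Phi[x]=x^\top\nabla^2\Phi(D)x$. The conditions of Lemma \ref{lem:K} hold if
\begin{gather}
(V\Xi_j)_j=u_j,\qquad p\cdot\Xi_j=0\qquad\text{for all }j,\label{eq:c1}\\
p\cdot(D-u)+\frac\varepsilon2\sum_j\nabla^2\Phi[\Xi_j]+\frac{\varepsilon\nu^2}{2\mu^2}\nabla^2\Phi[\Xi\one]<0,\label{eq:c2}
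\end{gather}
and if, whenever $\Xi_j\ne0$, there is a vector $\xi_j$ with
\begin{equation}\label{eq:c3}
(V\xi_j)_j=1,\qquad p\cdot\xi_j=0 .
\end{equation}
Indeed, we shall see that $p\ne0$, so \eqref{eq:c3} implies that $p$ is not a multiple of $V^\top e_j$.

\medskip\noindent\emph{Step 2: the set $K$.}
Since $g<I(\kappa)$, we can choose $0<d<\min\{\kappa,1\}$ and $\beta\in(0,1)$ such that
\[
G(x)=\beta x(2-x)\quad\text{satisfies}\quad G(d)>g .
\]
Next choose $\kappa'\in(d,\kappa)$, then $\delta\in(0,d/2)$ and $g_0$, and finally $\omega\in(0,\frac12)$, such that
\begin{equation}\label{eq:const}
\vartheta:=\frac d{(1-2\delta)\kappa'}<1,\qquad g+G(2\delta)<g_0<G(d),\qquad
\kappa(1-\omega)>\kappa'\Big(1+\frac{2\kappa\omega}{G'(d)}\Big).
\end{equation}
None of these numbers depends on $N$. On $(0,1)^N$ define
\[
\Phi(D)=\chi(F(D))+\frac1N\sum_j\psi(D_j),\qquad F(D)=\varepsilon\ln\sum_je^{G(D_j)/\varepsilon},
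\]
where
\[
\chi(s)=\Big(\frac{(s-g_0)_+}{G(d)-g_0}\Big)^3,\qquad\psi(x)=\frac2{\delta\omega}\,\frac{(x-\delta)^2}x .
\]
On $K=\{\Phi\le1\}$ we have $G(D_j)\le F\le G(d)$, so $D_j\le d$. Since $\psi(0+)=\infty$, the set $K$ is compact. Direct computation gives
\begin{equation}\label{eq:psi}
x|\psi'(x)|\ge\psi(x),\qquad x^2\psi''(x)\le C(1+\psi(x)),\qquad\psi\ge1/\omega\ \text{ outside }[\delta/2,2\delta].
\end{equation}

\medskip\noindent\emph{Step 3: estimates on the boundary.}
In Steps 3--6 we fix $D$ with $\Phi(D)=1$. We write $\chi,\chi',\chi''$ for the values at $F(D)$. They are bounded, and $\chi'\ge\chi$. Let $G_j'=2\beta(1-D_j)\in[G'(d),2]$, and define the probability vector $\pi_j=e^{(G(D_j)-F)/\varepsilon}$. Then
\[
p_j=q_j+r_j,\qquad q_j=\chi'\pi_jG_j'\ge0,\qquad r_j=\psi'(D_j)/N,
\]
and $r_j$ has the sign of $D_j-\delta$. Let
\[
\cT=\{j:D_j>2\delta\},\qquad\cM=\{j:\delta/2\le D_j\le2\delta\}.
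\]
By \eqref{eq:psi}, $|\cM|\ge(1-\omega)N$ and $|\cT|\le\omega N$. If $\chi'\ne0$ then $F>g_0$, and \eqref{eq:const} gives
$\sum_{j\notin\cT}\pi_j\le Ne^{(G(2\delta)-g_0)/\varepsilon}\le e^{-c/\varepsilon}$. So in all cases
\begin{equation}\label{eq:bulk}
\chi'\sum_{j\notin\cT}\pi_j\le C\varepsilon,\qquad\sum_{j\notin\cT}q_j\le C\varepsilon .
\end{equation}
Since $G''<0$, the Hessian $\nabla^2\Phi[x]$ is bounded above by the nonnegative quadratic form
\[
\cH[x]=\frac{\chi'}\varepsilon\min_{t\in\R}\sum_j\pi_j(G_j'x_j-t)^2
+\chi''\Big(\sum_j\pi_jG_j'x_j\Big)^2+\frac1N\sum_j\psi''(D_j)x_j^2 .
\]
Let $\|x\|=\max_j|x_j|/D_j$, which dominates the maximum norm. Call $x$ \emph{flat} if $G_j'x_j$ is the same for all $j\in\cT$. By \eqref{eq:psi} and \eqref{eq:bulk},
\begin{equation}\label{eq:H}
\varepsilon\cH[x]\le C\|x\|^2\ \text{ for all }x,\qquad\cH[x]\le C\|x\|^2\ \text{ for flat }x .
\end{equation}
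The vectors
\[
v=\sum_{j\in\cT}\frac{e_j}{G_j'},\qquad\one_\cM,\qquad
n^0=v+\sum_{j\notin\cT}\operatorname{sgn}(D_j-\delta)D_je_j
\]
are flat and have norm at most $C$. By \eqref{eq:psi} and \eqref{eq:bulk},
\[
p\cdot v\ge\chi'-C\varepsilon,\qquad
p\cdot n^0\ge\chi'+\tfrac12\sum_j|r_j|D_j-C\varepsilon\ge\tfrac12\Phi(D)-C\varepsilon\ge\tfrac14 .
\]
So $n=n^0/(p\cdot n^0)$ is flat, $\|n\|\le C$ and $p\cdot n=1$. In particular,
\begin{equation}\label{eq:nondeg}
\sum_j|p_j|D_j\ge c .
\end{equation}

\medskip\noindent\emph{Step 4: the rates and the vectors $\xi_j$.}
Let $\sigma=\varepsilon^{1/8}$. Call player $j$ \emph{leading} if $q_j>\sigma$. There are at most $C/\sigma$ leading players, and by \eqref{eq:bulk} they belong to $\cT$. Call $j$ \emph{ordinary} if she is not leading and $D_j\ge\delta/2$. Every player in $\cM$ is ordinary.

Put $w_j=\pi_j+1/N$, so that $\sum_jw_j=2$. For ordinary $j$ we have $|p_j|\le\min\{Cw_j,2\sigma\}$, and
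\[
\xi_j=\frac{e_j-p_jn}{1-p_j(Vn)_j}
\]
satisfies \eqref{eq:c3}. The denominator is $1+O(\sigma)$. Moreover,
\[
\varepsilon\cH[e_j]\le2\beta(1-D_j)q_j+C\varepsilon w_j\le Cw_j,\qquad
\varepsilon\cH[p_jn]\le C\varepsilon w_j .
\]
The Cauchy--Schwarz inequality for $\cH$ therefore gives
\begin{equation}\label{eq:ord}
\tfrac\varepsilon2\cH[\xi_j]\le\beta(1-D_j)q_j+C\sigma w_j .
\end{equation}
Since $|p_j|\le Cw_j$, we also have, for all real numbers $t_j$,
\begin{equation}\label{eq:sum}
\Big\|\sum_{j\text{ ordinary}}t_j\xi_j\Big\|\le C\max_j|t_j| .
\end{equation}

Let $m=\sum_{j\in\cM}r_j$, and let $\cI$ be the set of leading players $i$ with $\kappa'\chi'G_i'<m$. These players will use the rate $\alpha^*$. For a leading player $i\notin\cI$, consider
\[
x=(p\cdot v)\,\one_\cM-(p\cdot\one_\cM)\,v .
\]
This vector is flat, $\|x\|\le C$ and $p\cdot x=0$. We have
\[
(V\one_\cM)_i\ge k(1-\omega),\qquad0<(Vv)_i\le\frac1{G_i'}+\frac{k\omega}{G'(d)},\qquad
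p\cdot\one_\cM\le m+C\varepsilon\le\kappa'\chi'G_i'+C\varepsilon .
\]
Using \eqref{eq:const} and $2\chi'\ge q_i>\sigma$, we get
\[
(Vx)_i\ge\chi'\Big[k(1-\omega)-\kappa'\Big(1+\frac{2k\omega}{G'(d)}\Big)\Big]-C\varepsilon\ge c\sigma .
\]
So $\xi_i=x/(Vx)_i$ satisfies \eqref{eq:c3}, with $\|\xi_i\|\le C/\sigma$ and, by \eqref{eq:H}, $\cH[\xi_i]\le C/\sigma^2$.

Now set
\[
\cU=\{j:D_j>\delta\}\setminus\cI,\qquad u=\one_\cU,\qquad S=\sum_{j\in\cU}(1-D_j)q_j .
\]
The vector $\xi_j$ is defined for each $j\in\cU\cup\cM$. By \eqref{eq:ord},
\begin{equation}\label{eq:second}
\frac\varepsilon2\sum_{j\in\cU}\cH[\xi_j]\le\beta S+C\sigma+C\varepsilon\sigma^{-3}=\beta S+o(1).
\end{equation}

\medskip\noindent\emph{Step 5: removing the common noise.}
Let $\bar\xi=\sum_{j\in\cU}\xi_j$. By \eqref{eq:sum} and the bounds for leading players, $\|\bar\xi\|\le C\sigma^{-2}$. Define
\[
\hat\xi_j=\frac{\bar\xi-(V\bar\xi)_j\,\xi_j}{|\cM|}\quad(j\in\cM),\qquad
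\hat\xi_j=0\quad(j\notin\cM),\qquad\Xi_j=u_j\xi_j-\hat\xi_j,
\]
where $u_j\xi_j$ means $0$ if $u_j=0$. Since $p\cdot\hat\xi_j=0$ and $(V\hat\xi_j)_j=0$, condition \eqref{eq:c1} holds. The nonzero columns have $j\in\cU\cup\cM$, so the requirement \eqref{eq:c3} is met.

We have $\Xi\one=|\cM|^{-1}\sum_{j\in\cM}(V\bar\xi)_j\xi_j$. By \eqref{eq:sum}, both $\|\Xi\one\|$ and $\|\hat\xi_j\|$ are at most $C\sigma^{-2}/N$. Hence \eqref{eq:H} gives
\[
\varepsilon\sum_j\cH[\hat\xi_j]+\varepsilon\cH[\Xi\one]\le C\sigma^{-4}/N=o(1).
\]
By \eqref{eq:second}, the bound $S\le C$ and the Cauchy--Schwarz inequality, the second-order terms in \eqref{eq:c2} add up to at most $\beta S+o(1)$.

\medskip\noindent\emph{Step 6: the drift.}
Let $R=\sum_{D_j\le\delta}|r_j|D_j+\sum_{D_j>\delta}r_j(1-D_j)\ge0$. Then
\[
p\cdot(D-u)=-R-S+\sum_{D_j\le\delta}q_jD_j+\sum_{j\in\cI}r_j+\sum_{j\in\cI}q_jD_j .
\]
The first sum is $O(\varepsilon)$ by \eqref{eq:bulk}, and the second is $O(1/(\sigma N))$. For the third, note that $m\le R/(1-2\delta)$. By the definition of $\cI$,
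\[
\sum_{j\in\cI}q_jD_j\le d\sum_{j\in\cI}\pi_j\chi'G_j'\le\frac{d\,m_+}{\kappa'}\le\vartheta R .
\]
The left side of \eqref{eq:c2} is therefore at most
\[
-(1-\vartheta)R-(1-\beta)S+o(1).
\]
The same estimates and $D_j\le d<1$ give $\sum_j|p_j|D_j\le C(R+S)+o(1)$. So $R+S\ge c$ by \eqref{eq:nondeg}, and \eqref{eq:c2} holds for large $N$. Thus Lemma \ref{lem:K} applies to $K$.

\medskip\noindent\emph{Step 7: the equilibrium $\alpha^-$.}
Choose $c_0\in(0,\delta/2)$ such that $\psi\le1$ on $[\delta-c_0,\delta+c_0]$. On the cube $[\delta-c_0,\delta+c_0]^N$ we have $F\le G(2\delta)+\varepsilon\ln N<g_0$, so this cube lies in $K$. We return to the variable $y$. Since $V^{-1}$ is uniformly bounded, there is $c_1>0$, independent of $N$, such that
\begin{equation}\label{eq:cube}
y_N\,[1-c_1,1+c_1]^N\subset K,\qquad y_N=\frac{\delta\,\ell(A)}\rho\Big(1+k-\frac kN\Big)\ge c\sqrt{\ln N}.
\end{equation}
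The equilibrium with loss vector $y_N\one$ is the required $\alpha^-$, by Lemma \ref{lem:loss}.

\medskip\noindent\emph{Step 8: the equilibrium $\alpha^+$.}
We add an initial phase of restraint, during which one delayed penalty provides incentives over a long period. This use of a single penalty goes back to \cite{AMP}.

Let $h\ge1$ and $T>0$ be chosen below, independently of $N$. Put
\[
s=e^{-\rho T},\qquad\underline a(t)=\frac{\alpha^*}{1+se^{\rho t}}\quad(0\le t\le T).
\]
Using $\ell(x)\le x\ell'(x)^2$ and $\alpha^*\le\rho$, we have
\begin{equation}\label{eq:phase}
\ell'(\underline a(t))=-se^{\rho t},\qquad
\int_0^Te^{-\rho t}\ell(\underline a(t))\,dt\le s,\qquad
\alpha^*-\underline a(t)\ge\tfrac12\alpha^*se^{\rho t}.
\end{equation}
Define $t_N$ by $e^{\rho t_N}\,2sh/c_1=y_N$. Then $t_N>T$ for large $N$. Player $i$ uses the rate $\underline a(t)$ until
\[
\tau_i=T\wedge\inf\Big\{t:\Big|X_i(t)-X_i(0)-\int_0^t(b_i-\underline a(r))\,dr\Big|\ge h\Big\},
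\]
and the rate $\alpha^*$ on $[\tau_i,t_N)$. Thus $\tau_i$ is the exit time of $M_i^\alpha$ from $(-h,h)$, truncated at $T$. For $t\le t_N$ set
\begin{align*}
P_i(t)&=\frac{2sh}{c_1}-\int_0^{t\wedge\tau_i}e^{-\rho r}\ell(\underline a(r))\,dr-sM_i^\alpha(t\wedge\tau_i),\\
e^{-\rho t}Y_i(t)&=P_i(t)+\frac{\kappa_N}N\sum_{j\ne i}
\E^\alpha\Big[\int_{t\wedge\tau_j}^{\tau_j}e^{-\rho r}(\underline a(r)-\alpha^*)\,dr\,\Big|\,\cF_t\Big].
\end{align*}
The time $\tau_j$ is a functional of the one-dimensional Brownian motion $M_j^\alpha$. So the martingale part of the $j$-th conditional expectation is an integral with respect to $M_j^\alpha$ alone. By \eqref{eq:phase}, $Y_i$ is therefore a bounded solution of \eqref{eq:Y} on $[0,t_N]$.

Also $|P_i-2sh/c_1|\le2sh$. Hence $Y(t_N)=e^{\rho t_N}P(T)$ lies in the cube \eqref{eq:cube}, and Lemma \ref{lem:K} continues the strategies and $Y$ after $t_N$. By Lemma \ref{lem:Y}(b), we obtain an equilibrium $\alpha^+$ bounded by $A$. By \eqref{eq:phase},
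\[
\cC_i(\alpha^+)=Y_i(0)\le s\Big(\frac{2h}{c_1}-\frac{c_2}4\,\E\tau_1\Big),\qquad
c_2:=\inf_{N\ge 2}\kappa_N\alpha^*>0 .
\]
The law of $\tau_1$ does not depend on $N$, and $\E\tau_1\to h^2/(\mu^2+\nu^2)$ as $T\to\infty$. Choosing first $h$ and then $T$ large makes the right side a negative constant independent of $N$. Lemma \ref{lem:loss} completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:markov}}

Write $\alpha^*$, $\ell$ and $\kappa_1$ for the common data of players $1$ and $2$, and put $k=\kappa_1\alpha^*/N$. Condition \eqref{eq:small} says that $k>2\mu\sqrt\rho$. So $P(x)=\mu^2x^2-kx+\rho$ has two distinct positive roots. Let $\omega_0$ be the larger one.

Let $E$ and $E'$ be the spaces of $2\pi$-periodic functions of class $C^2$ and $C^0$. For $(\omega,w)$ near $(\omega_0,0)$ in $\R\times E$, put $a(x)=\alpha^*/(1-\omega w'(x))$ and
\[
\mathcal G(\omega,w)(x)=\rho w(x)-\mu^2\omega^2w''(x)-\big(a(-x)-a(x)\big)\omega w'(x)
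-\ell(a(x))-\frac{\kappa_1}N\big(a(-x)-\alpha^*\big).
\]
This is a smooth map into $E'$, with $\mathcal G(\omega,0)=0$. Its derivative in $w$ at $0$ is
\[
(\mathcal L_\omega w)(x)=\rho w(x)-\mu^2\omega^2w''(x)-k\omega w'(-x).
\]
We use the Crandall--Rabinowitz theorem \cite[Theorem 1.7]{CRab}. It applies when the kernel of $\mathcal L_{\omega_0}$ is spanned by one nonzero vector $w_1$, the range has codimension one, and $\partial_\omega\mathcal L_\omega w_1|_{\omega=\omega_0}$ is outside the range. It then provides a continuous curve $(\omega(s),w(s))$ of zeros of $\mathcal G$, with $\omega(0)=\omega_0$ and $w(s)=sw_1+o(s)$ in $E$.

The functions $w_n(x)=\cos nx+\sin nx$, $n\in\mathbb Z$, form an orthogonal basis of $L^2(0,2\pi)$. The operator $\mathcal L_\omega$ is symmetric in $L^2$, and $\mathcal L_\omega w_n=P(n\omega)w_n$. Since $P(n\omega_0)>0$ for $n\ne1$, the kernel of $\mathcal L_{\omega_0}$ is spanned by $w_1$. This operator is a compact perturbation of an isomorphism from $E$ to $E'$, so it has index zero. Its range is therefore the set of functions in $E'$ orthogonal to $w_1$. Finally, $\partial_\omega\mathcal L_\omega w_1|_{\omega=\omega_0}=P'(\omega_0)w_1$ with $P'(\omega_0)\ne0$. The theorem applies.

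For small $s\ne0$, take $(\omega,w)=(\omega(s),w(s))$ and set $v(x)=w(\omega x)$ and $\varphi=\alpha^*/(1-v')$. Then $\varphi$ is positive, periodic and nonconstant, $v'=\ell'(\varphi)$, and
\begin{equation}\label{eq:ode}
\mu^2v''(x)+\big(\varphi(-x)-\varphi(x)\big)v'(x)
=\rho v(x)-\ell(\varphi(x))-\frac{\kappa_1}N\big(\varphi(-x)-\alpha^*\big).
\end{equation}
By induction, \eqref{eq:ode} shows that $v$ and $\varphi$ are smooth.

Under the profile in the statement, $H=X_1-X_2$ satisfies
\[
dH=\big(\varphi(-H)-\varphi(H)\big)\,dt+dM_1^\alpha-dM_2^\alpha,
\]
and its quadratic variation is $2\mu^2t$. By It\^o's formula and \eqref{eq:ode}, the bounded processes $Y_1=v(H)$ and $Y_2=v(-H)$ satisfy \eqref{eq:Y}. So players $1$ and $2$ play best replies, by Lemma \ref{lem:Y}(b). A deviation of a player $i\ge3$ does not change the law of $H$, so $\alpha_i^*$ is her best reply by Lemma \ref{lem:loss}. This holds for every initial state.

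Finally, $\sup|\varphi-\alpha^*|$ is continuous in $s$ and vanishes only at $s=0$. It therefore takes all small positive values, which gives a continuum of distinct equilibria. \qed

\begin{thebibliography}{99}

\bibitem{AMP} D. Abreu, P. Milgrom and D. Pearce. Information and timing in repeated partnerships. \emph{Econometrica} 59 (1991), 1713--1733.

\bibitem{APS} D. Abreu, D. Pearce and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica} 58 (1990), 1041--1063.

\bibitem{AS} N. Al-Najjar and R. Smorodinsky. Large nonanonymous repeated games. \emph{Games Econom. Behav.} 37 (2001), 26--39.

\bibitem{AGGL} E. Augeraud, D. Ghilli, F. Gozzi and M. Leocata. Optimal policies for environmental assets under spatial heterogeneity and global awareness. arXiv:2510.21397, 2025.

\bibitem{BF} B. Bernard and C. Frei. The folk theorem with imperfect public information in continuous time. \emph{Theoret. Econ.} 11 (2016), 411--453.

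\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions. \emph{The Master Equation and the Convergence Problem in Mean Field Games}. Princeton University Press, 2019.

\bibitem{CR} P. Cardaliaguet and C. Rainer. An example of multiple mean field limits in ergodic differential games. arXiv:1907.09785, 2019.

\bibitem{CTZ} R. Carmona, L. Tangpi and K. Zhang. A probabilistic approach to discounted infinite horizon and invariant mean field games. arXiv:2407.03642, 2024.

\bibitem{CRab} M. G. Crandall and P. H. Rabinowitz. Bifurcation from simple eigenvalues. \emph{J. Funct. Anal.} 8 (1971), 321--340.

\bibitem{DL} E. J. Dockner and N. V. Long. International pollution control: cooperative versus noncooperative strategies. \emph{J. Environ. Econ. Manag.} 25 (1993), 13--29.

\bibitem{FLM} D. Fudenberg, D. Levine and E. Maskin. The folk theorem with imperfect public information. \emph{Econometrica} 62 (1994), 997--1039.

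\bibitem{FLP} D. Fudenberg, D. Levine and W. Pesendorfer. When are nonanonymous players negligible? \emph{J. Econom. Theory} 79 (1998), 46--71.

\bibitem{JW} N. Jaakkola and F. Wagener. All symmetric equilibria in differential games with public goods. Tinbergen Institute Discussion Paper 2020-020/II, 2020.

\bibitem{JS} J. Jacod and A. N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}, 2nd edition. Springer, 2003.

\bibitem{Kob} M. Kobylanski. Backward stochastic differential equations and partial differential equations with quadratic growth. \emph{Ann. Probab.} 28 (2000), 558--602.

\bibitem{Lacker} D. Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. \emph{Ann. Appl. Probab.} 30 (2020), 1693--1761.

\bibitem{PT} D. Possama\"i and L. Tangpi. Non-asymptotic convergence rates for mean-field games: weak formulation and McKean--Vlasov BSDEs. arXiv:2105.00484, 2021.

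\bibitem{San} Y. Sannikov. Games with imperfectly observable actions in continuous time. \emph{Econometrica} 75 (2007), 1285--1329.

\bibitem{SW} T. Sugaya and A. Wolitzky. Repeated games with many players. Manuscript, April 2026.

\bibitem{TZ} L. Tangpi and K. Zhang. The convergence problem for ergodic mean field games. arXiv:2612.23040, 2026.

\bibitem{TM} S. Tsutsui and K. Mino. Nonlinear strategies in dynamic duopolistic competition with sticky prices. \emph{J. Econom. Theory} 52 (1990), 136--161.

\end{thebibliography}

\end{document}
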